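\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{assumption*}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\rE}{\mathbb{E}}
\newcommand{\rP}{\mathbb{P}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\lref}{\lambda_{\mathrm{ref}}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
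\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}
\setlist[enumerate,1]{label=\textup{(\alph*)}}

\title[Curvature thresholds for the Bouncy Particle Sampler]{Curvature Thresholds for Exponential Ergodicity of the Bouncy Particle Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deligiannidis, Bouchard-C\^ot\'e and Doucet proved that the Bouncy Particle Sampler is geometrically ergodic under curvature conditions on the potential $U$. For thin tails they used a refreshment rate of order $|\nabla U(x)|/|x|^\epsilon$, and it was later shown that a constant rate often suffices. We show that position-dependent refreshment cannot be avoided in general, and we locate the curvature at which it becomes necessary. Throughout, the speed is one, refreshment rates are continuous and bounded away from zero, $|\nabla U|$ is bounded away from zero in the tails, and geometric ergodicity refers to almost every starting point. Let $\kappa$ be the upper limit at infinity of $\|\nabla^2U\|/|\nabla U|^2$. Every constant rate gives geometric ergodicity if $\kappa<1/d$, and the rate $1+|\nabla U|$ does so if $\kappa<1/(d-1)$. In each dimension $d\geq3$ we construct smooth, unimodal, thin-tailed targets of three kinds. For the first, $\kappa$ is arbitrarily close to $1/(d-1)$, and every bounded rate fails although suitable unbounded rates succeed. For the second, $\kappa=1/(d-2)$, a rate of order $|\nabla U(x)|/|x|^\epsilon$ with a prescribed $\epsilon$ succeeds, and every rate of smaller order fails. For the third, $\kappa$ is arbitrarily close to $1/(d-2)$ and every rate fails.
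\end{abstract}

\maketitle

\section{Introduction}
Consider a probability measure $\bar\pi$ on $\R^d$ with density proportional to $\exp\{-U(x)\}$. The Bouncy Particle Sampler (\textsf{BPS}) of \cite{PdW,BVD} explores $\bar\pi$ with a particle that moves in straight lines, is reflected at random times off the level sets of $U$, and has its velocity redrawn at a \emph{refreshment rate} $\lref$. This rate is the one tuning parameter of the method, so it is natural to ask which choices give exponential convergence, and for which targets.

The first general answer is due to Deligiannidis, Bouchard-C\^ot\'e and Doucet \cite{DBD}. They treated tails between exponential and Gaussian with a suitably chosen constant rate, under bounds on the Hessian $\nabla^2U$. For \emph{thin tails}, meaning $|\nabla U(x)|/|x|\to\infty$, they introduced the position-dependent rate
\begin{equation}\label{eq:DBDrate}
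\lref(x)=\lambda_0+\frac{|\nabla U(x)|}{\max\{1,|x|^\epsilon\}},\qquad \lambda_0,\epsilon>0,
\end{equation}
and proved geometric ergodicity when $\|\nabla^2U\|=o(|\nabla U|/|x|^\epsilon)$.

Durmus, Guillin and Monmarch\'e \cite[Section~2.2]{DGM} asked whether this unbounded rate is really needed or only serves the proof. They showed that every constant rate works for a large class of thin-tailed targets. The hypocoercivity results in $L^2$ point the same way. In \cite{ADNR} the Hessian is bounded below or is $O(1+|\nabla U|)$, and all rates between a constant and a multiple of $1+|\nabla U|$ are covered at once. In \cite{LW}, which uses Gaussian velocities, the rate is constant and $\|\nabla^2U\|=O(1+|\nabla U|)$. What position-dependent refreshment can achieve is raised again, for convergence in entropy, in \cite[Section~4]{MW}. We know of no earlier example in which such a rate gives geometric ergodicity while constant rates do not, nor of any result on how much curvature \textsf{BPS} can tolerate.

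We address both points in terms of the quantity
\begin{equation}\label{eq:kappa}
\kappa(U):=\varlimsup_{|x|\to\infty}\frac{\|\nabla^2U(x)\|}{|\nabla U(x)|^2}.
\end{equation}
All our results concern unit speed, continuous rates bounded away from zero, and convergence from almost every starting point.

Our main result is a family of examples in dimension $d\geq3$. For every $\alpha\in(0,1]$ and $\epsilon\geq0$ we construct a smooth, unimodal, thin-tailed target with $\kappa(U)=1/(d-1-\alpha)$. For this target \textsf{BPS} is geometrically ergodic with a rate of order $|\nabla U|^\alpha/|x|^\epsilon$, and with no rate of smaller order. In particular every bounded rate fails. The case $\alpha=1$ shows that the growth in \eqref{eq:DBDrate}, including the exponent $\epsilon$, can be exactly what is required. For $\alpha$ slightly larger than one, the same construction defeats every refreshment rate.

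These examples have almost the least possible curvature. We prove that if $|\nabla U|$ is bounded away from zero in the tails, then every constant rate works when $\kappa(U)<1/d$, and the rate $1+|\nabla U|$ works when $\kappa(U)<1/(d-1)$. Thus the curvature conditions of \cite{DBD} can be relaxed to a bound that is quadratic in the gradient, and the best constant in this bound is $1/d+O(1/d^2)$. We do not find its exact value. For a closely related condition, on the $p$-Laplacian of $U$, we do obtain the optimal constant.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:aux} gives one sufficient and one necessary condition for geometric ergodicity. The examples are constructed, and the theorems proved, in Section~\ref{sec:proofs}.

\section{Background and notation}\label{sec:prelim}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|$ for the operator norm, and $B(0,r)$ for the open ball of radius $r$. For non-negative functions on $\R^d$, $f_1\lesssim f_2$ means that $f_1\leq Cf_2$ outside a compact set. The letters $c,C$ denote positive constants that may change from line to line.

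\subsection{Exponential ergodicity}
A Markov process with transition kernels $P^t$ and invariant probability measure $\pi$ is called \emph{geometrically ergodic} if there are $\varrho<1$ and a $\pi$-almost everywhere finite function $C(\cdot)$ such that
\begin{equation}\label{eq:GE}
\|P^t(z,\cdot)-\pi\|_{\mathrm{TV}}\leq C(z)\varrho^t,\qquad t\geq0 .
\end{equation}
For a function $V\geq1$ we set $\|\mu\|_V:=\sup_{|f|\leq V}|\mu(f)|$. The $V$-uniform ergodicity established in \cite{DBD,DGM} implies \eqref{eq:GE}. Our negative results therefore exclude it, whatever the Lyapunov function. Our positive results give \eqref{eq:GE}, and make no claim about the exceptional null set of starting points.

\subsection{The Bouncy Particle Sampler}
Let $d\geq 2$, let $\psi$ be the uniform distribution on $\Sph$, and put $\ZZ:=\R^d\times\Sph$ and $\pi:=\bar\pi\otimes\psi$. Define
\[
g:=|\nabla U|,\qquad \nn:=\nabla U/g,\qquad R(x)v:=v-2\langle \nn(x),v\rangle \nn(x),
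\]
with $\nn:=0$ where $g=0$. For a function $u$ on $\ZZ$ let
\[
u^R(x,v):=u(x,R(x)v),\qquad \Pi u(x):=\int u(x,v)\psi(\mathrm{d}v),\qquad \Var_\psi u:=\Pi(u^2)-(\Pi u)^2,
\]
and let $\partial_vu(x,v)$ be the derivative of $t\mapsto u(x+tv,v)$ at $t=0$.

\textsf{BPS} is the piecewise deterministic Markov process $Z_t=(X_t,V_t)$ on $\ZZ$ for which $\dot X_t=V_t$ and the velocity changes at two kinds of event. At rate $\langle\nabla U(x),v\rangle_+$ it \emph{bounces} to $R(x)v$. At rate $\lref(x)$ it is \emph{refreshed}, that is, redrawn from $\psi$. The generator is
\begin{equation}\label{eq:gen}
\LL u=\cA u+\lref\,(\Pi u-u),\qquad \cA u:=\partial_vu+\langle\nabla U,v\rangle_+(u^R-u).
\end{equation}
The speed is one and the rates below are locally bounded, so there is no explosion.

\section{Main results}\label{sec:main}
The following conditions are in force throughout.
\begin{assumption*}
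The potential $U:\R^d\to[0,\infty)$ is twice continuously differentiable and $\re^{-U}$ is integrable. The refreshment rate $\lref:\R^d\to(0,\infty)$ is continuous and $\inf\lref>0$.
\end{assumption*}
Where $g>0$ we define the normalised Hessian and the normalised $p$-Laplacian,
\begin{equation}\label{eq:Dp}
S:=\frac{\nabla^2U}{g^2},\qquad
D_pU:=\frac{\dv(g^{p-2}\nabla U)}{g^p}=\tr S-(2-p)\langle\nn,S\nn\rangle .
\end{equation}
Computing the trace in an orthonormal basis that contains $\nn$ gives
\begin{equation}\label{eq:Dpbound}
D_pU\leq(d-p)\|S\|,\qquad 0\leq p\leq1 .
\end{equation}
Table~\ref{table} collects the thresholds for $\kappa(U)=\varlimsup\|S\|$ that follow from the theorems below.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Geometrically ergodic & Fails for targets with $\kappa(U)$\\
Refreshment rate & whenever $\kappa(U)$ is below & arbitrarily close to\\
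\midrule
constant & $1/d$ & $1/(d-1)$\\
$1+|\nabla U|^p$, $0<p<1$ & $1/(d-p)$ & $1/(d-1-p)$\\
best rate for the target & $1/(d-1)$ & $1/(d-2)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Curvature thresholds for $d\geq3$ and $\varliminf_{|x|\to\infty}|\nabla U|>0$.}\label{table}
\end{table}

\subsection{A quadratic curvature condition}
We begin with the positive result against which the examples should be measured.
\begin{theorem}\label{thm:positive}
\textsf{BPS} is geometrically ergodic in each of the following cases.
\begin{enumerate}
\item We have $\varliminf_{|x|\to\infty}|\nabla U|>0$ and $\kappa(U)<\infty$, and for some $p\in[0,1]$
\begin{equation}\label{eq:pcond}
\varlimsup_{|x|\to\infty}D_pU<1\qquad\text{and}\qquad |\nabla U|^p\lesssim\lref\lesssim|\nabla U|^{2-p}.
\end{equation}
The first condition in \eqref{eq:pcond} holds in particular if $\kappa(U)<1/(d-p)$.
\item We have $\varliminf_{|x|\to\infty}\langle x,\nabla U(x)\rangle/|x|>0$, and $\lref$ is bounded.
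\end{enumerate}
\end{theorem}

\begin{remark}
The potentials in \cite[Theorems~3.1 and~3.2]{DBD} have $\kappa(U)=0$. Here case~(B) of their Theorem~3.1 is read with the hypothesis $\|\nabla^2U\|\to0$, which its proof uses, as noted in \cite{DGM}. Part~(a) with $p=0$ therefore covers these potentials for every constant rate. The inequality $\varlimsup D_2U<1$ is a familiar criterion for the overdamped Langevin diffusion; see \cite{BBCG}.
\end{remark}

\subsection{Thin-tailed targets that need position-dependent refreshment}
Our examples belong to the class $\mathcal T$ of infinitely differentiable potentials $U\geq0$ whose only critical point is the origin and which satisfy
\begin{equation}\label{eq:classT}
\re^{|x|/10}\lesssim|\nabla U|\lesssim\re^{U/2},\qquad \int\re^{-U/2}\rd x<\infty .
\end{equation}
With the rate \eqref{eq:DBDrate}, such a potential meets every hypothesis of \cite[Theorem~3.2]{DBD}, including Assumptions (A0)--(A3) there, except possibly the bound on the Hessian.

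\begin{theorem}\label{thm:window}
Let $d\geq3$, $\alpha\in(0,1]$ and $\epsilon\geq0$. There is $U\in\mathcal T$ with
\begin{equation}\label{eq:curv}
\kappa(U)=\frac1{d-1-\alpha},\qquad \varlimsup_{|x|\to\infty}D_pU\leq\frac{d-1-p}{d-1-\alpha}\quad\text{for all }p\in[0,1],
\end{equation}
such that, with $\lambda_-:=|\nabla U|^\alpha/|x|^\epsilon$ and $\lambda_+:=|\nabla U|^{2-\alpha}|x|^\epsilon$, the following hold.
\begin{enumerate}
\item If $\lambda_-\lesssim\lref\lesssim\lambda_+$, then \textsf{BPS} is geometrically ergodic.
\item If $\lref/\lambda_-\to0$ as $|x|\to\infty$, then \textsf{BPS} is not geometrically ergodic.
\item If $\lref/\lambda_+\to\infty$ as $|x|\to\infty$, then \textsf{BPS} is not geometrically ergodic.
\end{enumerate}
\end{theorem}
By \eqref{eq:classT} we have $\lambda_-\to\infty$, so (b) applies to every bounded rate. For $\alpha=1$ and $\epsilon=0$ the two ends of the window coincide. For $\alpha=1$ and $\epsilon>0$ we obtain the following.

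\begin{corollary}
For every $d\geq3$ and $\epsilon_*>0$ there is $U\in\mathcal T$ with $\kappa(U)=1/(d-2)$ such that \textsf{BPS} with the rate \eqref{eq:DBDrate} is geometrically ergodic if and only if $\epsilon\leq\epsilon_*$.
\end{corollary}

Here is an informal description of the mechanism. The target is symmetric about an axis. Far along the axis, a sublevel set of $U$ ends in a very thin needle. The needle is surrounded by a much wider cavity with steep walls, in which the density is roughly a power of the distance to the axis. In effect, the particle can leave the cavity only by reaching the needle. Neither free flight nor bounces change its angular momentum about the axis, and the angular momentum is a lower bound for its distance to the axis. Only refreshments can therefore release it, and they must be frequent enough to do so. Cavities of this kind are incompatible with the radial condition in Theorem~\ref{thm:positive}(b).

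\subsection{Targets for which no refreshment rate works}
\begin{theorem}\label{thm:none}
Let $d\geq3$ and $\alpha\in(1,2)$. There is $U\in\mathcal T$ satisfying \eqref{eq:curv} such that \textsf{BPS} is not geometrically ergodic for any continuous refreshment rate bounded away from zero.
\end{theorem}
Letting $\alpha\downarrow p$ in Theorem~\ref{thm:window}(b) when $p<1$, and in Theorem~\ref{thm:none} when $p=1$, gives the last column of Table~\ref{table}. It also shows that the constant $1$ in \eqref{eq:pcond} cannot be increased.
\begin{corollary}
For every $d\geq3$, $p\in[0,1]$ and $\delta>0$ there is $U\in\mathcal T$ with $\kappa(U)<\infty$ and $\varlimsup D_pU<1+\delta$ such that \textsf{BPS} with $\lref=1+|\nabla U|^p$ is not geometrically ergodic.
\end{corollary}

\begin{remark}
The examples are designed to be extremal, and their gradients grow far faster than those of usual statistical models. The construction needs $d\geq3$. We leave the sharpness of Theorem~\ref{thm:positive}(a) in the plane open.
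\end{remark}

\section{Auxiliary results}\label{sec:aux}
We rely on two known results. The first is classical; see \cite{NT}, \cite[Theorem~15.0.1]{MT} and the survey \cite{GLR}.
\begin{thmx}\label{thm:MT}
Let $Q$ be an irreducible, aperiodic Markov kernel on a countably generated space, with invariant probability measure $\pi$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $\pi$-almost every $z$, $\|Q^n(z,\cdot)-\pi\|_{\mathrm{TV}}$ decays geometrically in $n$.
\item The return time to some small set of positive $\pi$-measure has an exponential moment that is bounded over starting points in that set.
\item There are $D<\infty$, $\varrho<1$ and a function $V$ with values in $[1,\infty]$ and $\pi(V)<\infty$, such that $\|Q^n(z,\cdot)-\pi\|_V\leq DV(z)\varrho^n$ for all $n$ whenever $V(z)<\infty$.
\end{enumerate}
\end{thmx}

\begin{thmx}[{\cite[Lemma~2]{DBD}}]\label{thm:small}
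For every $t>0$ there is $c>0$, depending also on $d$, $U$ and $\lref$, such that $P^t(z,A)\geq c\iint_A\mathrm{d}x\,\psi(\mathrm{d}v)$ for all $z\in B(0,t/6)\times\Sph$ and all Borel sets $A\subseteq B(0,t/6)\times\Sph$.
\end{thmx}
In particular every skeleton chain of \textsf{BPS} is irreducible and aperiodic.

Let $O\subseteq\R^d$ be open. We call a bounded measurable function $u$ \emph{regular on $O$} if it is locally absolutely continuous along almost every line $t\mapsto(x+tv,v)$ while $x+tv\in O$, and $\partial_vu$ is locally integrable on $O\times\Sph$. Fix smooth, compactly supported functions $\chi_i$ on $\R^d$ with $0\leq\chi_i\uparrow1$ and $\sup|\nabla\chi_i|\to0$.

\begin{lemma}\label{lem:ibp}
Let $u$ be regular on $O$. Let $\phi$ be bounded, measurable, Lipschitz in $x$ uniformly in $v$, and zero for $x$ outside a compact subset of $O$. Then $\pi(\phi\,\cA u)=\pi(u\,\cA^*\phi)$ and $\pi(\phi\,\LL u)=\pi(u\,\LL^*\phi)$, where
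\[
\cA^*\phi:=-\partial_v\phi+\langle\nabla U,-v\rangle_+(\phi^R-\phi),\qquad \LL^*\phi:=\cA^*\phi+\lref(\Pi\phi-\phi).
\]
Moreover $\pi$ is invariant for \textsf{BPS}.
\end{lemma}
\begin{proof}
Integration by parts along lines gives $\pi(\phi\,\partial_vu)=\pi(u[-\partial_v\phi+\langle\nabla U,v\rangle\phi])$. The map $R(x)$ preserves $\psi$ and changes the sign of $\langle\nabla U,v\rangle$, so $\pi(\phi\langle\nabla U,v\rangle_+u^R)=\pi(u\langle\nabla U,-v\rangle_+\phi^R)$. These identities and the symmetry of $\Pi$ prove the two formulae.

Now let $f$ be bounded and measurable, let $\delta>0$, and let $B$ be a ball or the empty set. Put
\begin{equation}\label{eq:resolvent}
u(z):=\rE^z\int_0^\infty\exp\Big\{-\delta t-\int_0^t\one_B(X_s)\rd s\Big\}f(Z_t)\rd t .
\end{equation}
Conditioning on the first event shows that $u$ is regular on $\R^d$ and that
\begin{equation}\label{eq:reseq}
\LL u=(\delta+\one_B)u-f\qquad\text{almost everywhere}.
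\end{equation}
Take $B=\emptyset$ and $f$ continuous. Since $\LL^*\chi_i=-\langle v,\nabla\chi_i\rangle\to0$ uniformly, we get $\delta\pi(u)=\pi(f)$ for all $\delta>0$. Uniqueness of Laplace transforms and right continuity give $\pi(P^tf)=\pi(f)$.
\end{proof}

The next lemma is the source of all our positive results. Testing against a function that is linear in $v$ is the basic device of $L^2$ hypocoercivity \cite{DMS,ADNR,LW}. There the coefficient is obtained by solving an elliptic or divergence equation. Here it is an explicit vector field, and the process is killed in a ball.

\begin{lemma}[Sufficient condition]\label{lem:suff}
Suppose that, outside a compact set, there are a bounded $C^1$ vector field $Y$ and a continuous function $\xi$ with $0\leq\xi\leq\langle Y,\nabla U\rangle$, such that $w:=\xi-\dv Y$ is positive and
\begin{equation}\label{eq:suff}
1\lesssim w,\qquad \big(\|\nabla Y\|+\xi+\lref|Y|\big)^2\lesssim\lref\,w .
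\end{equation}
Then \textsf{BPS} is geometrically ergodic.
\end{lemma}
\begin{proof}
After multiplying $Y$ by a cutoff, we may assume that it is bounded and $C^1$ on $\R^d$, and that the hypotheses hold outside a ball $B$.

\emph{Step 1: an $L^2$ bound.} Let $f\geq0$ be bounded, define $u$ by \eqref{eq:resolvent}, and put $I:=\pi(fu)$, $\bar u:=\Pi u$ and $\sigma^2:=\Var_\psi u$. Constants in this step do not depend on $f$ or $\delta$. By \eqref{eq:reseq},
\[
\LL(u^2)=\Gamma+2(\delta+\one_B)u^2-2fu,
\]
where
\[
\Gamma:=\langle\nabla U,v\rangle_+(u^R-u)^2+\lref\int\big(u(x,v')-u(x,v)\big)^2\psi(\mathrm{d}v') .
\]
Note that $\Gamma\geq0$ and $\Pi\Gamma\geq2\lref\sigma^2$. By Lemma~\ref{lem:ibp}, $\pi(\chi_i\LL(u^2))\to0$. Monotone convergence then gives $\pi(\Gamma+2(\delta+\one_B)u^2)=2I$, whence
\begin{equation}\label{eq:energy}
\bar\pi(\lref\sigma^2)\leq I,\qquad \pi(\one_Bu^2)\leq I,\qquad \pi(|\LL(u^2)|)\leq4I .
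\end{equation}
Let $\phi:=\langle v,Y\rangle$. Lemma~\ref{lem:ibp}, applied to $u^2$ and $\chi_i\phi$, yields
\begin{equation}\label{eq:tested}
\varlimsup_{i\to\infty}\pi(\chi_iu^2\LL^*\phi)\leq4I\sup|Y| ,
\end{equation}
and a direct computation gives
\[
\LL^*\phi=-\langle v,(\nabla Y)v\rangle+2\langle\nn,-v\rangle_+^2\langle Y,\nabla U\rangle-\lref\langle v,Y\rangle .
\]
This function is bounded for $x\in B$. Outside $B$ it dominates the function $L$ obtained by replacing $\langle Y,\nabla U\rangle$ with $\xi$. We have $\Pi L=w/d$ and $|L|\leq H:=\|\nabla Y\|+2\xi+\lref|Y|$. In particular $w\leq dH$, so that $H\leq dH^2/w$. Hence, outside $B$,
\[
\Pi(u^2\LL^*\phi)\geq\frac{w\bar u^2}{d}-2H\bar u\sigma-H\sigma^2
\geq\frac{w\bar u^2}{2d}-\frac{3dH^2}{w}\sigma^2\geq c\bar u^2-C\lref\sigma^2 .
\]
With \eqref{eq:energy} and \eqref{eq:tested} this gives $\bar\pi(\one_{B^c}\bar u^2)\leq CI$. Since $\inf\lref>0$, another use of \eqref{eq:energy} gives $\pi(u^2)\leq C_0I$. By the Cauchy--Schwarz inequality, $\|u\|_{L^2(\pi)}\leq C_0\|f\|_{L^2(\pi)}$.

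\emph{Step 2: the time spent in $B$.} Let $P_B^t$ be the semigroup of \textsf{BPS} killed at rate $\one_B$, and let $\mathcal G:=\int_0^\infty P_B^t\rd t$. Letting $\delta\downarrow0$ shows that $\mathcal G$ has norm at most $C_0$ on $L^2(\pi)$. For $0<\theta<1/C_0$,
\[
\int_0^\infty\re^{\theta t}\pi(P_B^t1)\rd t=\sum_{i\geq0}\theta^i\pi(\mathcal G^{i+1}1)<\infty .
\]
As $\pi(P^t_B1)$ is non-increasing in $t$, it follows that
\begin{equation}\label{eq:occupation}
\rE^\pi\exp\Big\{-\int_0^t\one_B(X_s)\rd s\Big\}\leq C\re^{-\theta t}.
\end{equation}

\emph{Step 3: regeneration.} Put $Q:=P^6$, $\mathcal C_0:=B(0,1)\times\Sph$, $\mathcal C_1:=\{x:\operatorname{dist}(x,B)\leq6\}\times\Sph$ and $\nu:=\pi(\,\cdot\mid \mathcal C_0)$. By Theorem~\ref{thm:small} there are $\delta_0\in(0,1)$ and an integer $i_0$ such that $Q(z,\cdot)\geq\delta_0\nu$ on $\mathcal C_0$ and $Q^{i_0}(z,\mathcal C_0)\geq\delta_0$ on $\mathcal C_1$. Form the split chain \cite[Chapter~5]{MT}: at each visit to $\mathcal C_0$ a coin succeeds with probability $\delta_0$, and after a success the next state is drawn from $\nu$. Let $T$ be the index of the first success, and let $\mathcal N_n$ be the number of $i\in\{0,\dots,n-1\}$ with $Z_{6i}\in \mathcal C_1$.

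Since the speed is one, $\int_0^{6n}\one_B(X_s)\rd s\leq6\mathcal N_n$. By \eqref{eq:occupation} and Markov's inequality, $\rP^\pi(\mathcal N_n\leq\theta n/2)\leq C\re^{-3\theta n}$. Select visits to $\mathcal C_1$ successively, each being the first that comes more than $i_0$ steps after the last one selected. This retains at least $\mathcal N_n/(i_0+1)$ of the visits before step $n$. Given the past, each selected visit is followed by a success $i_0$ steps later with probability at least $\delta_0^2$. Therefore
\[
\rP^\pi(T>n+i_0)\leq C\re^{-3\theta n}+(1-\delta_0^2)^{\theta n/(2i_0+2)} .
\]
As $\nu\leq\pi/\pi(\mathcal C_0)$, the return time of the split chain to its atom has an exponential moment. Theorem~\ref{thm:MT}, applied to the split chain, gives \eqref{eq:GE} for $t\in6\mathbb N$. The left side of \eqref{eq:GE} is non-increasing in $t$, so the bound extends to all $t$.
\end{proof}

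By a \emph{first integral} we mean a measurable function $G:\ZZ\to[0,1]$, Lipschitz in $x$ uniformly in $v$, such that
\[
G(x+tv,v)=G(x,R(x)v)=G(x,-v)=G(x,v)\qquad\text{for all }x,v,t .
\]
The constant $1$ is an example. It was observed in \cite{BVD} that rotational symmetry of the target can make \textsf{BPS} without refreshment reducible. The next lemma measures how much refreshment a conserved quantity calls for. Its proof follows the approach of Donsker and Varadhan \cite{DV} to principal eigenvalues.

\begin{lemma}[Necessary condition]\label{lem:nec}
Suppose that \textsf{BPS} is geometrically ergodic. Then there is $\theta>0$ such that
\begin{equation}\label{eq:nec}
\theta\int f^2\,\Pi(G^2)\rd\bar\pi\leq\int\lref f^2\Var_\psi G\rd\bar\pi+\frac4\gamma\int_{\{\Pi G>0\}}\frac{|\nabla f|^{1+\gamma}}{\lref^{\gamma}}\rd\bar\pi
\end{equation}
for every $\gamma\in(0,1]$, every first integral $G$, and every Lipschitz function $f:\R^d\to[0,1]$ with compact support in $O:=\{|x|>1\}$.
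\end{lemma}
\begin{proof}
\emph{Step 1: a supersolution.} Let $T_0:=\inf\{t:|X_t|\leq1\}$ and $\pi_0:=\bar\pi(O^c)$. Take $V$ from Theorem~\ref{thm:MT}(iii) for $Q=P^1$, and put $c_0:=2\pi(V)/\pi_0$. For a large fixed $n$,
\[
P^n\big(\one_O(V+c_0)\big)\leq\pi(V)+c_0(1-\pi_0)+V/2\leq(1-\pi_0/2)(V+c_0).
\]
Iterating, we find $\theta>0$ such that $W(z):=\rE^z\re^{\theta T_0}$ is finite almost everywhere. Conditioning on the first event shows that $W$ is absolutely continuous along any forward segment in $O$ that starts at a point where $W<\infty$, and that $\LL W=-\theta W$ almost everywhere on that segment.

For $\delta>0$ set $\Phi:=W/(1+\delta W)$ and $q:=\log\Phi$. Both functions are bounded. By concavity, $\LL\Phi\leq-\theta W/(1+\delta W)^2$ and $\cA q\leq\cA\Phi/\Phi$. Hence, almost everywhere on $O\times\Sph$,
\[
\frac{\theta}{1+\delta W}\leq-\cA q+\lref\Big(1-\frac{\Pi\Phi}{\Phi}\Big).
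\]
In particular $\partial_vq$ is locally bounded above. Since $q$ is bounded, $\partial_vq$ is locally integrable and $q$ is regular on $O$. We multiply by $f^2G^2$ and apply Lemma~\ref{lem:ibp}, using $\cA^*(f^2G^2)=-2fG^2\langle\nabla f,v\rangle$. This gives
\begin{equation}\label{eq:DV}
\theta\,\pi\Big(\frac{f^2G^2}{1+\delta W}\Big)\leq\int\Big\{2f\langle\nabla f,\Pi(qG^2v)\rangle+\lref f^2\big[\Pi(G^2)-\Pi\Phi\;\Pi(G^2/\Phi)\big]\Big\}\rd\bar\pi .
\end{equation}

\emph{Step 2: eliminating $\Phi$.} Fix $x$ and put $\mu:=\Pi G$. The integrand in \eqref{eq:DV} vanishes if $f\mu=0$, so suppose that $f\mu>0$. Let $\nu$ be the probability measure $G\psi/\mu$ on $\Sph$, put $\tilde q:=\log(\Phi/G)$ on $\{G>0\}$, and let
\[
t:=\iint|\tilde q(v)-\tilde q(v')|\,\nu(\mathrm{d}v)\nu(\mathrm{d}v')<\infty .
\]
By symmetrisation and Jensen's inequality,
\[
\Pi\Phi\;\Pi(G^2/\Phi)\geq\mu^2\nu(\re^{\tilde q})\nu(\re^{-\tilde q})=\mu^2\iint\cosh\big(\tilde q(v)-\tilde q(v')\big)\nu(\mathrm{d}v)\nu(\mathrm{d}v')\geq\mu^2\cosh t .
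\]
The functions $G^2$ and $G^2\log G$ are even in $v$, so
\[
|\Pi(qG^2v)|=\big|\Pi\big((\tilde q-\nu(\tilde q))G^2v\big)\big|\leq\mu t .
\]
With $a_1:=2f\mu|\nabla f|$ and $a_2:=\lref f^2\mu^2$, the integrand is therefore at most
\[
\lref f^2\Var_\psi G+a_1t-a_2(\cosh t-1).
\]
The sum of the last two terms is largest when $\sinh t=a_1/a_2$. Since $\arsinh y\leq y^\gamma/\gamma$ for $y\geq0$, and $f\mu\leq1$, this sum is at most
\[
a_1\arsinh(a_1/a_2)\leq\gamma^{-1}a_1^{1+\gamma}a_2^{-\gamma}\leq4\gamma^{-1}|\nabla f|^{1+\gamma}\lref^{-\gamma}.
\]
Letting $\delta\downarrow0$ in \eqref{eq:DV} completes the proof.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:positive}}
For (a), take $Y:=g^{p-2}\nabla U$ and $\xi:=\langle Y,\nabla U\rangle=g^p$. When $p=0$ this is the field used by Herzog and Mattingly \cite{HM} for Langevin dynamics with singular potentials. Outside a compact set $|Y|=g^{p-1}$ is bounded, and
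\begin{equation}\label{eq:gradY}
\|\nabla Y\|=g^p\big\|(\mathrm{Id}-(2-p)\nn\nn^T)S\big\|\leq g^p\|S\| .
\end{equation}
Moreover $w=g^p(1-D_pU)\geq cg^p$ there. Thus \eqref{eq:suff} follows from $g^p/\lref+\lref/g^{2-p}\lesssim1$, which is our hypothesis. The last sentence of (a) follows from \eqref{eq:Dpbound}.

For (b), take $Y:=x/|x|$ and let $\xi$ be a small positive constant. Then $\|\nabla Y\|\to0$ and $w\to\xi$ at infinity, so \eqref{eq:suff} holds. In both cases Lemma~\ref{lem:suff} applies. \qed

\subsection{Construction of the targets}\label{sec:construction}
Fix $d\geq3$, $\alpha\in(0,2)$ and $\epsilon\geq0$, and put
\[
k:=d-1-\alpha>0 .
\]
Write $x=(s,y)\in\R\times\R^{d-1}$ and $\rho:=|y|$. All functions of $x$ in the construction depend only on $(s,\rho)$. As in the classical ``rooms and passages'' domains \cite{CH}, we place a sequence of increasingly severe traps along the axis. There is one trap for each integer $j\geq j_0$, where $j_0$ is large. Its parameters are
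\begin{equation}\label{eq:param}
\rho_1:=\re^{-j},\qquad N:=j^{-\epsilon}\re^{\alpha j},\qquad \rho_0:=\rho_1\re^{-N}.
\end{equation}
The needle will have radius of order $\rho_0$ and the cavity radius of order $\rho_1$. We usually omit the index $j$, and from now on $c$ and $C$ do not depend on it. Note that, as $j\to\infty$,
\begin{equation}\label{eq:orders}
\rho_1^\alpha=j^{-\epsilon}/N,\qquad \rho_1^2=o(1/N),\qquad \rho_0^\gamma=o(\rho_1^\alpha)\quad\text{for every }\gamma>0 .
\end{equation}
Define the annuli and tubes
\[
A_j:=\big\{\big||x|-10j\big|<5\big\},\qquad T_j:=\{|s-10j|\leq3,\ \rho_0/2\leq\rho\leq1\}\subset A_j .
\]
The potential will be $U=\Theta(F)$, where $F$ fixes the level sets and $\Theta$ fixes their spacing.

\subsubsection*{Step 1: the needles}
Let $\zeta_1(|x|)\in[0,1]$ be smooth, compactly supported in $A_j$, equal to one when $||x|-10j|\leq4$, and monotone on either side of that range. Let $\zeta_2\in[0,1]$ be a smooth function of $x/|x|$ that equals one on $T_j$, vanishes near the axis, and vanishes unless $s>0$ and $\rho/s<2/(10j+5)$. Put $F_0:=|x|$ outside the annuli, and
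\[
F_0:=|x|+\zeta_1\zeta_2\,(10j+\rho-\rho_0-|x|)\qquad\text{on }A_j .
\]
On $A_j$ the derivative of $F_0$ along rays from the origin is
\[
(1-\zeta_1\zeta_2)+\zeta_1\zeta_2\,\rho/|x|+\zeta_1'\zeta_2\,(10j+\rho-\rho_0-|x|).
\]
The last term is non-negative, because $\rho\leq2$ at the points of $A_j$ where $\zeta_2\neq0$. The sum of the first two is positive. Hence $F_0$ is smooth and has no critical point away from the origin. It maps $A_j$ into $(10j-5,10j+5)$, and $F_0=10j+\rho-\rho_0$ on $T_j$.

\subsubsection*{Step 2: the cavities}
Choose $M=M_j\geq2$ so large that $\tau_*:=(4\rho_1-\rho_0)/M\leq\rho_0$ and
\begin{equation}\label{eq:M}
M|\nabla F_0|\geq1,\qquad \|\nabla^2F_0\|\leq\rho_1M|\nabla F_0|^2\qquad\text{on }A_j .
\end{equation}
Let $b$ be a smooth function supported in $(-\rho_0/4,1/4)$ such that
\[
b(\tau)=(M-1)\tau\ \text{ on }[0,\tau_*],\qquad -\tfrac12\leq b'\leq M-1,\qquad |b|\leq5\rho_1 .
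\]
It is obtained by mollifying a piecewise linear function with successive slopes $-\frac12$, $M-1$, $-\frac12$. Let $\chi(s)\in[0,1]$ be a translate of a fixed smooth function, equal to one for $|s-10j|\leq1$ and supported in $|s-10j|<2$. On $T_j$ define $\tau=\tau(s,\rho)$ by
\begin{equation}\label{eq:tau}
\rho=\rho_0+\tau+\chi(s)b(\tau).
\end{equation}
The right side has $\tau$-derivative at least $1/2$. So $\tau$ is well defined and smooth, $\partial_\rho\tau>0$, and $\tau=\rho-\rho_0$ near the boundary of $T_j$.

Put $F:=10j+\tau$ on each $T_j$, and $F:=F_0$ elsewhere. Away from the origin $F$ is smooth and has no critical point. It maps $A_j$ into $(10j-5,10j+5)$, so $|F-|x||\leq10$ everywhere. Define a rescaled level and the $j$-th \emph{shell} by
\[
r:=\rho_0+M(F-10j),\qquad \Sigma_j:=\{\rho_0\leq r\leq4\rho_1\}=\{0\leq F-10j\leq\tau_*\}\subset A_j .
\]
By \eqref{eq:tau} we have $\rho\leq r$ on $T_j\cap\{\rho\geq\rho_0\}$, and $\rho=r$ on $T_j\cap\Sigma_j\cap\{|s-10j|\leq1\}$.

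For later use, fix a smooth function $\Omega$ on $[10j_0,\infty)$ with $\Omega(t)\geq t^\epsilon$ and
\begin{equation}\label{eq:Omega}
\Omega(F)=\rho_1^{-\alpha}\Big[1+\Big(\frac r{\rho_1}\Big)^\alpha+\frac1N\log\frac r{\rho_0}\Big]\qquad\text{on }\Sigma_j .
\end{equation}
The two requirements are compatible when $j_0$ is large. The bracket lies between $1$ and $C$.

\subsubsection*{Step 3: the spacing of the levels}
Let $\ell_j^\circ\geq0$ be smooth and supported in $(\rho_0,4\rho_1)$, with $|(\ell^\circ_j)'|\leq1/k$ and $\ell^\circ_j(r)=(r-2\rho_0)/k$ on $[3\rho_0,\rho_1]$. One may mollify the tent function with base $[2\rho_0,3\rho_1]$ and slopes $\pm1/k$.

Given a decreasing sequence $\eta_j\in(0,1/4]$, let $\eta$ be a smooth non-increasing function with $\eta=\eta_j$ on $[10j,10j+1]$ and $|\eta'|\leq\eta_j$ on $[10j,10j+10]$. For $10j\leq t\leq10j+10$ put
\[
h(t):=\eta(t)+M^{-1}\ell_j^\circ\big(\rho_0+M(t-10j)\big).
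\]
Let $\Theta$ be smooth on $[0,\infty)$, with $\Theta(t)=t^2$ near $0$, $\Theta'>0$ on $(0,\infty)$, and $\Theta'=1/h$ on $[10j_0,\infty)$. We define
\[
U:=\Theta(F).
\]
This potential is smooth and non-negative, and the origin is its only critical point. Where $F\geq10j_0$,
\begin{equation}\label{eq:chain}
g=\frac{|\nabla F|}{h(F)},\qquad S=-h'(F)\,\nn\nn^T+h(F)\frac{\nabla^2F}{|\nabla F|^2}.
\end{equation}
We also set $\Lambda:=h(F)\Omega'(F)/\Omega(F)$, which is the derivative of $\log\Omega(F)$ with respect to $U$.

The functions $F$ and $\Omega$ do not depend on the $\eta_j$. On $\{10j\leq F\leq10j+10\}\setminus\Sigma_j$, both $h(F)$ and $|h'(F)|$ are at most $\eta_j$. By \eqref{eq:chain} and compactness, we can therefore choose each $\eta_j$ so small that
\begin{gather}
\|S\|\leq1/j,\quad |\Lambda|\leq\tfrac14,\quad g\geq\max\{k/\rho_0,\Omega(F)^{1/\alpha}\}\quad\text{on }\{10j\leq F\leq10j+10\}\setminus\Sigma_j,\label{eq:E1}\\
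M\eta_j\leq\rho_0/k,\qquad \rho_0^{-k}\exp(-\rho_0/\eta_j)\leq\rho_0,\label{eq:E2}\\
\exp\{1/(4\eta_j)\}\geq\re^j+\sup\{|\nabla F(x)|:10j+10\leq F(x)\leq10j+20\}.\label{eq:E3}
\end{gather}
This completes the construction. On $\{10j\leq F\leq10j+1\}$ the potential is a function of $r$, and
\begin{equation}\label{eq:ell}
\frac{\mathrm{d}U}{\mathrm{d}r}=\frac1{\ell(r)},\qquad \ell:=\ell_j^\circ+M\eta_j,\qquad \ell(r)\leq\frac{\min\{r,4\rho_1\}}k,\qquad|\ell'|\leq\frac1k .
\end{equation}

\subsection{Curvature and mass of the traps}
Let $e_s$ and $e_\rho$ be the unit vectors in the directions of increasing $s$ and $\rho$. Let $P_\perp$ be the orthogonal projection onto the $(d-2)$-dimensional complement of their span. By symmetry, $P_\perp\nn=0$.

\begin{lemma}\label{lem:shell}
On $\Sigma_j$ we have $g\geq k/r$, $\|S\|\leq1/k+C\rho_1$ and
\begin{equation}\label{eq:Dshell}
D_pU\leq\frac{1-p}k+(d-2)\frac{\ell(r)}r+C\rho_1^2,\qquad0\leq p\leq1 .
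\end{equation}
On $T_j\cap\{\rho\geq\rho_0\}$ we have $g\geq k/\rho$. Moreover $U\in\mathcal T$, and \eqref{eq:curv} holds.
\end{lemma}
\begin{proof}
On $\Sigma_j$, formula \eqref{eq:chain} reads $g=|\nabla r|/\ell$ and $S=-\ell'\nn\nn^T+\ell\,\nabla^2r/|\nabla r|^2$. We claim that $|\nabla r|\geq1$ and
\begin{equation}\label{eq:Sshell}
S=-\ell'\nn\nn^T+\beta P_\perp+E,\qquad 0\leq\beta\leq\frac{\ell}r,\quad\|E\|\leq C\rho_1,\quad|\tr E|+|\langle\nn,E\nn\rangle|\leq C\rho_1^2 .
\end{equation}
Outside $T_j$ we have $F=F_0$, and the claim holds with $\beta=0$ by \eqref{eq:M} and \eqref{eq:ell}.

On $T_j\cap\Sigma_j$, equation \eqref{eq:tau} becomes
\[
\rho-\rho_0=a(s)(r-\rho_0),\qquad a:=\frac{1+(M-1)\chi}M\in(0,1].
\]
Here $|a'|+|a''|\leq C$ and $\rho\geq ar$. Differentiating once gives $\nabla r=\mm/a$, where $\mm:=e_\rho-(r-\rho_0)a'e_s$ has length at least one. Differentiating again and using $\nabla^2\rho=P_\perp/\rho$, we get
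\[
\frac{\nabla^2r}{|\nabla r|^2}=\frac1{|\mm|^2}\Big[\frac a\rho P_\perp-a\,a''(r-\rho_0)\,e_se_s^T-a'\big(e_s\mm^T+\mm e_s^T\big)\Big].
\]
Thus $\beta=a\ell/(\rho|\mm|^2)\leq\ell/r$. The bounds on $E$ follow because $\nn=\mm/|\mm|$ and each of $\ell$, $r-\rho_0$ and $\langle e_s,\mm\rangle$ is $O(\rho_1)$. This proves the claim, and with it the first sentence of the lemma.

On $T_j\cap\Sigma_j$ we also have $g\geq1/(a\ell)\geq k/(ar)\geq k/\rho$. On the rest of $T_j\cap\{\rho\geq\rho_0\}$ the bound $g\geq k/\rho$ follows from \eqref{eq:E1}.

Where $|s-10j|<1$ and $3\rho_0<\rho<\rho_1$ we have $E=0$ and $\ell'=1/k$, so $\|S\|=1/k$. Together with the bounds above and \eqref{eq:E1}, this proves \eqref{eq:curv}.

It remains to check \eqref{eq:classT}. We have shown that $g\geq k\re^j/4$ on $\{10j\leq F\leq10j+10\}$, which gives the lower bound on $g$. Next, $U\geq1/\eta_j$ on $\{F\geq10j+10\}$. By \eqref{eq:E3}, $U$ therefore grows at least linearly and $|\nabla F|\lesssim\re^{U/4}$. Finally, $\eta'=0$ wherever $h\neq\eta$. The derivative of $\log(1/\eta(F))$ with respect to $U$ is thus $|\eta'|h/\eta\leq1/4$. Hence $g\leq|\nabla F|/\eta(F)\lesssim\re^{U/2}$.
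\end{proof}

On $\{3\rho_0\leq r\leq\rho_1\}$ we have $\ell(r)=(r-\rho')/k$ for some $\rho'\in[\rho_0,2\rho_0]$, by \eqref{eq:E2}. Let $\varpi$ be the constant multiple of $\re^{-U}$, depending on $j$, for which
\[
\varpi=(r-\rho')^{-k}\qquad\text{on }\{3\rho_0\leq r\leq\rho_1\}.
\]
Let $f_0\in[0,1]$ be a translate of a fixed smooth function, equal to one on $\{|s-10j|\leq2,\ \rho\leq1/2\}$ and supported in $\{|s-10j|<3,\ \rho<1\}$. Put
\[
T_j':=T_j\cap\{\rho\geq3\rho_0\},\qquad K_j:=\{|s-10j|\leq1,\ \rho_1/2\leq\rho\leq\rho_1\}.
\]

\begin{lemma}\label{lem:mass}
The following estimates hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\int_{K_j}\varpi\rd x\geq c\rho_1^\alpha$.
\item $\varpi\leq\rho_0^{-k}$ on $T_j'$, and $\varpi\leq\rho_0$ on $T_j'\cap\{\nabla f_0\neq0\}$.
\item If $\alpha\leq1$, then $\int_{T_j'}g^\alpha\varpi\rd x\leq CN$.
\end{enumerate}
\end{lemma}
\begin{proof}
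(i) On $K_j$ we have $r=\rho$ and so $\varpi\geq\rho_1^{-k}$. The volume of $K_j$ is $c\rho_1^{d-1}$, and $d-1-k=\alpha$.

(ii) On $T_j'$ we have $r\geq\rho\geq3\rho_0$, and $\varpi$ decreases with $r$. This gives the first bound. If also $\nabla f_0\neq0$, then $|s-10j|\geq2$ or $\rho\geq1/2$, so $\tau=\rho-\rho_0\geq2\rho_0$. Since $\tau_*\leq\rho_0$, the potential increases by $\rho_0/\eta_j$ between the levels $\tau=\rho_0$ and $\tau=2\rho_0$. The second bound now follows from \eqref{eq:E2}.

(iii) By \eqref{eq:tau}, $|\partial_sU|=|\chi'b|\,\partial_\rho U\leq\partial_\rho U$ on $T_j$, so $g\leq2\partial_\rho U$. As $g\geq k/\rho$ on $T_j'$ and $\alpha\leq1$,
\[
g^\alpha\rho^{d-2}\leq C\rho^{d-1-\alpha}\,\partial_\rho U\leq Cr^k\,\partial_\rho U .
\]
We use cylindrical coordinates and, for fixed $s$, take $U$ as the variable of integration. This gives
\[
\int_{T_j'}g^\alpha\varpi\rd x\leq C\int r^k\varpi\rd U ,
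\]
where the last integral runs over the levels with $r\geq3\rho_0$ and $\tau\leq1$. For $r\leq\rho_1$ we have $r^k\varpi\leq3^k$, and $U$ ranges over an interval of length at most $kN$. For $r\geq\rho_1$, let $U_1$ be the value of $U$ at $r=\rho_1$. Then $r\leq\rho_1(1+C(U-U_1))$ by \eqref{eq:ell}, and $\varpi\leq C\rho_1^{-k}\re^{-(U-U_1)}$. These levels contribute at most a constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}
Let $\alpha\in(0,1]$ and let $U$ be the potential of Section~\ref{sec:construction}. By Lemma~\ref{lem:shell}, only (a)--(c) remain to be proved.

\subsubsection*{Part (a)}
Write $\Omega$ for $\Omega(F)$. We apply Lemma~\ref{lem:suff} with
\[
Y:=\frac{g^{\alpha-2}\nabla U}{\Omega},\qquad \xi:=\langle Y,\nabla U\rangle=\frac{g^\alpha}\Omega .
\]
Then $Y$ is bounded and
\[
w=\frac{g^\alpha\omega}\Omega,\qquad\text{where }\omega:=1-D_\alpha U+\Lambda .
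\]
On $\Sigma_j$ put $\vartheta:=k\ell(r)/r\in(0,1]$. From \eqref{eq:Omega}, \eqref{eq:Dshell} and the identity $k=(d-2)+(1-\alpha)$,
\begin{equation}\label{eq:Lambda}
\Lambda=\frac\vartheta k\cdot\frac{\alpha(r/\rho_1)^\alpha+1/N}{\rho_1^\alpha\Omega},\qquad
1-D_\alpha U\geq\frac{d-2}k(1-\vartheta)-C\rho_1^2 .
\end{equation}
In view of \eqref{eq:E1}, both $\Lambda$ and $\|S\|$ are bounded outside a compact set. As in \eqref{eq:gradY}, it follows that $\|\nabla Y\|\lesssim g^\alpha/\Omega$. The second condition in \eqref{eq:suff} therefore holds if
\[
\frac{g^\alpha}{\lref}+\frac{\lref}{g^{2-\alpha}}\lesssim\omega\,\Omega .
\]
When $\lambda_-\lesssim\lref\lesssim\lambda_+$, the left side is at most $C|x|^\epsilon$ in the tails. So it suffices to show that, outside a compact set,
\begin{equation}\label{eq:goal}
\omega\,\Omega\geq c|x|^\epsilon\qquad\text{and}\qquad g^\alpha\omega/\Omega\geq c .
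\end{equation}
Off the shells, \eqref{eq:E1} gives $\omega\geq1/2$ for large $|x|$, and also $g^\alpha\geq\Omega$. Since $\Omega\geq F^\epsilon$, \eqref{eq:goal} holds there.

On $\Sigma_j$, recall that $1\leq\rho_1^\alpha\Omega\leq C$, that $r/\rho_1\leq4$ and that $\rho_1^2=o(1/N)$. Adding the two relations in \eqref{eq:Lambda}, we find for large $j$, whatever the value of $\vartheta$, that
\[
\omega\geq c\big[(r/\rho_1)^\alpha+1/N\big].
\]
Hence $\omega\,\Omega\geq c\rho_1^{-\alpha}/N=cj^\epsilon$. Also $g^\alpha\omega/\Omega\geq c(gr)^\alpha\geq c$, by Lemma~\ref{lem:shell}. This proves \eqref{eq:goal}.

\subsubsection*{Part (b)}
Let $v_y$ denote the last $d-1$ coordinates of $v$, and consider the angular momentum about the axis,
\[
J(x,v):=\big(|y|^2|v_y|^2-\langle y,v_y\rangle^2\big)^{1/2}.
\]
It is even in $v$ and $1$-Lipschitz in $x$. Free flight adds a multiple of $v_y$ to $y$. Since $U$ depends only on $(s,\rho)$, a bounce adds a multiple of $y$ to $v_y$. Neither operation changes $J$. Hence $G:=\Psi(J)$ is a first integral, where
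\[
\Psi(t):=\min\Big\{1,\frac2N\Big(\log\frac t{3\rho_0}\Big)_+\Big\}.
\]
For $\rho>0$ we have $J=\rho\,\Xi$, with $\Xi:=|P_\perp v|\leq1$. The law of $\Xi$ under $\psi$ does not depend on $x$, and $\log\Xi$ is square integrable because $d\geq3$. As $\Psi(t)$ is a $(2/N)$-Lipschitz function of $\log t$, it follows that
\[
\Var_\psi G\leq C/N^2 .
\]
Furthermore $G=0$ when $\rho\leq3\rho_0$. On $K_j$ we have $G=1$ whenever $\Xi\geq6\re^{-N/2}$, so $\Pi(G^2)\geq1/2$ there for large $j$.

Suppose that $\lref/\lambda_-\to0$ and that \textsf{BPS} is geometrically ergodic. Then $\lref\leq o(1)j^{-\epsilon}g^\alpha$ uniformly on $T_j$ as $j\to\infty$. We apply \eqref{eq:nec} with $f=f_0$ and $\gamma=1$. By homogeneity we may replace $\bar\pi$ there by $\varpi\rd x$. Lemma~\ref{lem:mass} and $\inf\lref>0$ give
\[
c\,\theta\rho_1^\alpha\leq o(1)\,\frac{j^{-\epsilon}}{N^2}\int_{T_j'}g^\alpha\varpi\rd x+C\rho_0\leq o(1)\,\frac{j^{-\epsilon}}N+C\rho_0 .
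\]
By \eqref{eq:orders} the right side is $o(\rho_1^\alpha)$. Since $\theta$ does not depend on $j$, this is a contradiction.

\subsubsection*{Part (c)}
Suppose that $\lref/\lambda_+\to\infty$ and that \textsf{BPS} is geometrically ergodic. We apply \eqref{eq:nec} with $G=1$, $\gamma=1$ and $f:=f_0\Psi(\rho)$. This function is supported in $T_j'$, and equals one on $K_j$ for large $j$. Since $g\geq k/\rho$ on $T_j'$,
\[
\frac{|\nabla f|^2}{\lref}\leq C|\nabla f_0|^2+\frac{Cg^2}{N^2\lref}\leq C|\nabla f_0|^2+o(1)\,\frac{j^{-\epsilon}}{N^2}g^\alpha .
\]
Lemma~\ref{lem:mass} now leads to the same contradiction as in part (b). \qed

\subsection{Proof of Theorem~\ref{thm:none}}
Let $U$ be the potential of Section~\ref{sec:construction} with $\alpha\in(1,2)$ and $\epsilon=0$. By Lemma~\ref{lem:shell}, it belongs to $\mathcal T$ and satisfies \eqref{eq:curv}. Suppose that \textsf{BPS} is geometrically ergodic for some refreshment rate. We apply \eqref{eq:nec} with
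\[
G=1,\qquad\gamma:=\frac{\alpha-1}2,\qquad f:=f_0\min\{1,(\rho/\rho_0-3)_+\}.
\]
The function $f$ is supported in $T_j'$ and equals one on $K_j$. Within $T_j'$, the gradient of its second factor has length $1/\rho_0$ on a set of volume at most $C\rho_0^{d-1}$, and vanishes elsewhere. By Lemma~\ref{lem:mass}(i)--(ii) and $\inf\lref>0$,
\[
c\,\theta\rho_1^\alpha\leq C\rho_0^{d-1}\rho_0^{-k}\rho_0^{-1-\gamma}+C\rho_0\leq C\rho_0^{\gamma}.
\]
For large $j$ this contradicts \eqref{eq:orders}. \qed

\end{document}
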